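# Order Optimal Bounds for Monte Carlo Parametric Integration at the Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of approximating $F(s)=\int f(s,t)\,dt$ on $[0,1]^d$ from $n$ values of an integrand $f$ of smoothness $r$, taken at adaptively and randomly chosen points. In one of the papers that introduced multilevel Monte Carlo, Heinrich and Sindambiwe (1999) found the order of the minimal uniform error for every integer $r\ne d/2$. For $r=d/2$ they left a logarithmic gap. We close it: the minimal error is of order $n^{-1/2}\ln n$, so both of their bounds improve. When $d$ is odd and $r=d/2$ is a Hölder exponent, the order is instead $n^{-1/2}(\ln n)^{3/2}$. We also determine the order in every $L_q$ norm, and close the corresponding gap for Fredholm integral equations. The lower bounds come from a coin-flipping argument developed for one-shot federated learning. To apply it, we construct integrands on which an exact evaluation reveals only a bounded number of bits about the coins.

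**Index Terms:** Parametric integration, multilevel Monte Carlo, information-based complexity, minimax lower bounds.

## I. Introduction

### A. General Background

Consider an integral that depends on a parameter,
$$F(s)=\int_{[0,1]^{d'}}f(s,t)\,dt,\qquad s\in[0,1]^d,\tag{1}$$
and a randomized algorithm that must approximate the whole function $F$ from $n$ values of $f$. Multilevel Monte Carlo was invented for this problem and for the related problem of solving an integral equation [1], [2]; see [3] for a survey.

For $f$ in the unit ball of $C^r$, with $r$ a positive integer, Heinrich and Sindambiwe [1] showed that the minimal expected uniform error $e_n$ has order $(\ln n/n)^{r/d}$ if $r<d/2$, and $n^{-(r+d'/2)/(d+d')}\sqrt{\ln n}$ if $r>d/2$. In each regime a single scale accounts for the error. At the critical smoothness $r=d/2$, about $\ln n$ scales contribute equally, and the bounds are
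$$c\,n^{-1/2}(\ln n)^{1/2}\le e_n\le C\,n^{-1/2}(\ln n)^{3/2}.\tag{2}$$
This case includes two parameters and an integrand with bounded gradient. As far as we know, the gap has remained open.

### B. Our Contributions

We prove that for $r=d/2$ the minimal error is, up to constants, $n^{-1/2}$ times the following factor.

| | $L_q$ norm, $1\le q<\infty$ | uniform norm |
|---|---|---|
| $d$ even | $(\ln n)^{1/2}$ | $\ln n$ |
| $d$ odd | $\ln n$ | $(\ln n)^{3/2}$ |

The upper right entry settles (2). The lower bounds hold for all adaptive randomized algorithms, and non-adaptive algorithms attain them.

Our starting point is the work of Sharifnassab, Salehkaleybar and Golestani [4] on federated learning over non-convex losses. They build a random function from bumps whose signs are flips of slightly biased coins. A message of $B$ bits must divide its information among all the coins, so it says little about most of them. This accounting does not require the bumps to have the same size, which makes it suitable for treating all scales at once. Two obstacles arise.

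- An evaluation of $f$ returns a real number rather than $B$ bits. With coefficients $\pm1$, its digits can reveal a coin at every scale. We hide each coin in a bounded, strongly log-concave coefficient, and show that an adaptive evaluation then carries $O(1)$ bits about the coins.
- For integer $r$, a sum of bumps over all scales leaves the unit ball of $C^r$, so it must be pruned. The pruning itself leaks information. We design a pruning rule whose outcome has bounded entropy given any history.

The estimator of [4] averages local differences of sample functions rather than their values. For even $d$, we take all such differences at the finest scale and recover $F$ with a singular kernel, so that each sample serves every scale.

### C. Related Works

Parametric integration was later studied for Sobolev and anisotropic classes by Wiegand [5], Daun and Heinrich [6], and Heinrich [7], with logarithmic gaps remaining in limiting cases. The multi-resolution estimator of [4] is a distributed relative of the scheme in [1]. Our algorithm for odd $d$ is that scheme, and we include its analysis only for completeness.

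Limits on detecting a biased coordinate from short messages also appear in Shamir's hide-and-seek problem [8]. Bounding divergences under a common reference law is a familiar device in adaptive sensing [9], where the measurements are noisy. Our pruning rule combines a Calderón–Zygmund type stopping time with dyadic chaining. Our algorithm for even $d$ uses Sobolev's integral representation. Monte Carlo methods for weakly singular kernels are studied in [10], and reconstruction from sampled differences is used in gradient-domain rendering [11].

### D. Outline

Section II defines the problem. Section III states the lower bound, and Section IV gives the matching algorithms. Section V treats integral equations. The main theorems are proved in Sections VI and VII, with details in the appendices. Section VIII discusses what remains open.

## II. Problem Definition

Fix $d,d'\ge1$ and $1\le q\le\infty$. Let $D=[0,1]^d$, $D'=[0,1]^{d'}$ and $r=d/2$. The $C^r$ norm of a function is the largest of the uniform norms of its partial derivatives of order at most $\lfloor r\rfloor$ and, if $d$ is odd, the $\frac12$-Hölder constants of those of order $\lfloor r\rfloor$. Let $\mathcal F$ be the unit ball of $C^r(D\times D')$.

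An algorithm draws a random seed and evaluates $f$ exactly at $n$ points. Each point is a measurable function of the seed and the earlier values. The algorithm then outputs $\hat F\in C(D)$. With $F$ as in (1), define
$$e_n(q)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat F-F\|_{L_q(D)},$$
$$\sigma=\tfrac12+\tfrac12\mathbf 1\{d\text{ odd}\}+\tfrac12\mathbf 1\{q=\infty\}.$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,d',q$. Since $e_n(q)$ is non-increasing and bounded, we assume that $n$ is large. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, all in nats.

## III. The Lower Bound

**Theorem 1.** We have $e_n(q)\ge c\,n^{-1/2}(\ln n)^\sigma$. This holds even if $\mathcal F$ is restricted to integrands that vanish near the boundary of $D\times D'$.

The proof is in Section VI. It exhibits errors that occur with probability at least $1/5$. By Markov's inequality, the theorem therefore also covers algorithms that make $n$ evaluations in expectation.

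## IV. Order Optimality of the Lower Bound and the Algorithms

We use a standard interpolation operator, constructed in Appendix C.

**Lemma 1.** For every integer $N\ge1$ there are a set $\Gamma_N\subset D$ of $O(N^d)$ points and a linear map $P_N:\mathbb R^{\Gamma_N}\to C^\infty(D)$ with the following properties.

(a) $\|P_Nv\|_\infty\le C\|v\|_\infty$. At any point, $P_Nv$ and its derivatives depend on $O(1)$ entries of $v$.

(b) $\|u-P_Nu\|_\infty\le CN^{-r}\|u\|_{C^r}$.

(c) If $r$ is an integer, then $\|P_Nu\|_{C^r}\le C\|u\|_{C^r}$.

The same holds, with the same $r$, on a cube of any fixed dimension.

Let $\Lambda=\lceil(\log_2n)/d\rceil$ and $N=2^\Lambda$, so that $N^d\asymp n$. Write $f_t=f(\cdot,t)$. Both algorithms compute an estimate $\tilde F(x)$ for each $x\in\Gamma_N$ and output $\hat F=P_N\tilde F$.

*Even $d$.* For multi-indices $|\alpha|<r$, let $G_\alpha(x,y)=(x-y)^\alpha/\alpha!$. For $|\alpha|=r$, let
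$$G_\alpha(x,y)=\frac{r\,(x-y)^\alpha}{\alpha!}\int_0^1\lambda^{-d-1}\,\mathbf 1\Big\{x+\frac{y-x}\lambda\in D\Big\}\,d\lambda .$$
Draw $n$ independent uniform points $(y_k,t_k)\in D\times D'$ and put
$$\tilde F(x)=\frac1n\sum_{k=1}^n\mathbf 1\{\|x-y_k\|_\infty\ge1/N\}\sum_{|\alpha|\le r}G_\alpha(x,y_k)\,\partial^\alpha(P_Nf_{t_k})(y_k).\tag{3}$$

*Odd $d$.* Let $n_l=\lceil n2^{-dl}/\Lambda\rceil$ and $P_{1/2}=0$. Draw independent uniform points $t_{l,k}\in D'$ and put
$$\tilde F(x)=\sum_{l=0}^\Lambda\frac1{n_l}\sum_{k=1}^{n_l}\big(P_{2^l}-P_{2^{l-1}}\big)f_{t_{l,k}}(x).\tag{4}$$

By Lemma 1, both algorithms use $O(n)$ values of $f$.

**Theorem 2.** If $f$ is continuous and $\sup_t\|f_t\|_{C^r}\le1$, then $\mathbb E\|\hat F-F\|_{L_q}\le Cn^{-1/2}(\ln n)^\sigma$. Together with Theorem 1, this gives
$$e_n(q)\asymp n^{-1/2}(\ln n)^\sigma .$$

The proof is in Section VII. It needs no smoothness in $t$, a fact we use next.

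## V. Integral Equations

Following [2], consider the equation $u=v+T_ku$ in $C(D)$, where $T_ku(s)=\int_Dk(s,t)u(t)\,dt$. The data satisfy $\|k\|_{C^r}\le\kappa_1$, $\|v\|_{C^r}\le\kappa_2$ and $\|(\mathrm{Id}-T_k)^{-1}\|\le\kappa_3$, for fixed $\kappa_1,\kappa_2>0$ and $\kappa_3>1$. Constants in this section may depend on these three numbers.

**Corollary 1.** For $r=d/2$, the minimal expected uniform error in $u$ from $n$ values of $k$ and $v$ has order $n^{-1/2}\ln n$ for even $d$, and $n^{-1/2}(\ln n)^{3/2}$ for odd $d$.

*Proof.* Take $d'=d$ and $f\in\mathcal F$ vanishing near the boundary, and extend $f$ by zero. Put $v\equiv c$ and $k(s,t)=cf(2s,2t-\mathbf 1)$. Then $T_k^2=0$, so the data are admissible for small $c$, and $u(s)=c+c^22^{-d}F(2s)$ on $[0,\frac12]^d$. Theorem 1 gives the lower bound.

For the upper bound, Lemma 1 provides $\tilde k,\tilde v$ from $O(n)$ values, with $\|k-\tilde k\|_\infty=O(n^{-1/4})$ and $\|v-\tilde v\|_\infty=O(n^{-1/2})$. For large $n$, the operator $U=(\mathrm{Id}-T_{\tilde k})^{-1}$ has norm at most $2\kappa_3$. Thus $u_0=U\tilde v$ satisfies $\|u_0-u\|_\infty=O(n^{-1/4})$.

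Apply Theorem 2 to the integrand $k(s,t)u_0(t)$ to obtain an estimate $w$ of $T_ku_0$. Output $u_1=U(\tilde v+w-T_{\tilde k}u_0)$. Then
$$u_1-u=U\big[(\tilde v-v)+(T_k-T_{\tilde k})(u_0-u)+(w-T_ku_0)\big].$$
The first two terms are $O(n^{-1/2})$, and Theorem 2 bounds the third. ∎

## VI. Proof of Theorem 1

We construct a random integrand on which every deterministic algorithm errs. Averaging over the seed then gives the theorem. Subsection A builds the integrand from coins. Subsections B and C bound what an algorithm learns about their biases, and Subsection D converts this into an error bound.

### A. A class of distributions

Let
$$m=\lceil n^{2/(2d+1)}\rceil,\qquad K=m^d,\qquad M=m^{d'},$$
and let $L=2^J$ be the largest power of two with $2^{dL}\le m^{1/8}$. Then
$$L\asymp\ln K\asymp\ln n,\qquad n/K\asymp\sqrt m,\qquad KM/n\ge c\sqrt m.\tag{5}$$

*The tree.* Let $\mathcal T$ consist of the half-open dyadic subcubes $Q$ of $D$ of side $2^{-l(Q)}$, where the level satisfies $0\le l(Q)<L$. Let $Q_l(x)$ be the level-$l$ cube containing $x$. For a function $v$ on $D$, let $v_Q$ be its copy translated and dilated to $Q$, with the same height, and zero elsewhere.

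Let $h(x)=1$ for $x_1<\frac12$ and $h(x)=-1$ otherwise. Because $r=d/2$,
$$\{2^{r\,l(Q)}h_Q:Q\in\mathcal T\}\ \text{ is orthonormal in }L_2(D).\tag{6}$$
Fix $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$, $h\psi\ge0$ and $\gamma=\int|\psi|>0$.

*The coins.* Given biases $b_Q\in[-\frac12,\frac12]$, draw independent pairs $(\varepsilon_Q,g_Q)$ as follows. The coin $\varepsilon_Q\in\{-1,1\}$ has mean $b_Q$. Given the coin, the coefficient $g_Q$ has density $(1+\varepsilon_Qy)\varphi(y)$, where $\varphi$ is the standard normal density conditioned on $[-1,1]$. This density is log-concave and at most $2$. Unconditionally, $g_Q$ has density
$$(1+b_Qy)\varphi(y)\tag{7}$$
and mean $\kappa b_Q$, where $\kappa=\int y^2\varphi(y)\,dy$.

*Pruning.* For odd $d$, set $a=1$ and call every cube *alive*.

For even $d$, set $a=c_0L^{-1/2}$, with $c_0$ a small constant. Let $x_Q$ be the center of $Q$ and define
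$$W_Q=\Big(a\sum_{P\supsetneq Q}g_P\,(\partial^\alpha\psi)_P(x_Q)\Big)_{|\alpha|=r},\qquad X_Q=2-\|W_Q\|_\infty .$$
The *rank* of a level $l\in\{1,\dots,L-1\}$ is the least $j$ such that $l$ is a multiple of $L2^{-j}$. Put $\theta_j=2^{-j/4}$ for $j\in\mathbb Z$. A cube whose level has rank $j$ *fails* if $X_Q<\theta_j$. The root never fails. A cube is *alive* if neither it nor any ancestor fails. The test is strictest at the few levels of small rank, which is what makes the first failure cheap to describe.

In both cases, define
$$u(x)=a\sum_{Q\text{ alive}}2^{-r\,l(Q)}g_Q\,\psi_Q(x).\tag{8}$$
Let $p_Q$ be the probability that $Q$ is alive when all biases are zero.

**Lemma 2.** For a small enough constant $c_0$, we always have $\|u\|_\infty\le Ca$ and $\|u\|_{C^r}\le C$. Moreover, $p_Q\ge\frac12$ for all $Q$.

*The integrand.* Divide $D\times D'$ into boxes of side $1/m$. Index them by a column $i\in\{0,\dots,m-1\}^d$ and a row $j\in\{0,\dots,m-1\}^{d'}$. Draw independent standard normal variables $z=(z_{i,Q})$. Give column $i$ the biases
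$$b_{i,Q}=\beta\,2^{r\,l(Q)}\,\mathrm{clip}(z_{i,Q}),\qquad\beta=\sqrt{LK/n},$$
where clip is the projection onto $[-L,L]$. By (5), all biases are bounded in absolute value by
$$b_*=\beta L2^{rL}\le CL^{3/2}m^{-3/16}\le m^{-1/6}.\tag{9}$$

Given $z$, each box $(i,j)$ receives an independent copy $u_{ij}$ of (8), with the biases of its column. Fix $\chi\in C_c^\infty((0,1)^{d'})$ with $\int\chi=1$, and set
$$f(s,t)=c_1m^{-r}\sum_{i,j}u_{ij}(ms-i)\,\chi(mt-j).$$
The summands are supported in the interiors of distinct boxes. Hence Lemma 2 gives $f\in\mathcal F$ for a small constant $c_1$, and $f$ vanishes near the boundary.

Below we write $s=(i+x)/m$ with $x\in[0,1)^d$. Then $F(s)=c_1K^{-1/2}M^{-1}\sum_ju_{ij}(x)$. This is close to the following linear function of $z$:
$$\Phi_z(s)=\rho\sum_Qp_Q\,z_{i,Q}\,\psi_Q(x),\qquad\rho=c_1\kappa a\sqrt{L/n}.$$

**Lemma 3.** Uniformly in $s$, we have $\Pr(|F(s)-\Phi_z(s)|>\rho)=o(1/K)$.

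Lemmas 2 and 3 are proved in Appendix C.

### B. Coin flipping

Fix a deterministic algorithm. We record slightly more than it sees. For a query in box $(i,j)$ with local coordinate $x$, the *answer* is a label followed by the value $u_{ij}(x)$.

For odd $d$ the label is empty. For even $d$ it contains the level $\tau$ of the first failing cube $Q_\tau(x)$, with $\tau=L$ if there is none. Passing the test at a cube means satisfying $O(1)$ linear inequalities, two for each coordinate of $W_Q$. If $\tau<L$, the label also names the first violated inequality, in a fixed order.

Let $Y$ be the sequence of $n$ answers, and let $\varepsilon$ be the collection of all coins in all boxes. The output $\hat F$ is a function of $Y$.

**Proposition 1.** For every fixed $z$, we have $I(\varepsilon;Y)\le Cn$.

The proof is in Appendix B. Each box now plays the part of a machine in [4], and the machines together send $O(n)$ bits about their coins.

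For $s=(i+x)/m$, let $w^s$ have entries $w^s_{i,Q}=h_Q(x)$ in column $i$ and zeros elsewhere. It has $L$ nonzero entries, all equal to $\pm1$. For $0<\eta\le1$, let $\mu$ be the law of $(z,Y)$, and let $\mu_s$ be the law of $(z-\eta w^s,Y)$.

**Proposition 2.** $\displaystyle\int_D\mathrm{KL}(\mu\|\mu_s)\,ds\le C\eta^2L$.

### C. Proof of Proposition 2

Let $\mathbb P_z$ be the law of $Y$ given $z$. By the chain rule,
$$\mathrm{KL}(\mu\|\mu_s)=\tfrac12\eta^2L+\mathbb E_z\,\mathrm{KL}(\mathbb P_z\|\mathbb P_{z+\eta w^s}).\tag{10}$$

Fix $z$, and take expectations conditionally on it. Replacing $z$ by $z+\eta w^s$ changes the biases in column $i$ by amounts $\delta_Q$ with $\sum_Q|\delta_Q|\le\eta b_*$. The likelihood ratio for box $(i,j)$ is
$$\prod_Q(1+\delta_Q\xi_{ijQ})=1+\sum_Q\delta_Q\xi_{ijQ}+O(\eta^2b_*^2),\qquad\xi_{ijQ}=\frac{\varepsilon_{ijQ}-b_{i,Q}}{1-b_{i,Q}^2}.$$
Let $V_{ij}$ be the conditional expectation of this ratio given $Y$, and let $\bar\xi_{ijQ}=\mathbb E[\xi_{ijQ}\mid Y]$.

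Each answer is a function of one box, and the earlier answers determine both the box and the function. By induction, the boxes remain independent given $Y$, and unqueried boxes keep their original law. The likelihood ratio of $Y$ is therefore $\prod_jV_{ij}$, with $V_{ij}=1$ for unqueried boxes.

We have $\mathbb EV_{ij}=1$ and $V_{ij}\ge\frac12$. Also, $-\ln v\le1-v+(v-1)^2$ for $v\ge\frac12$. If $n_i$ is the number of queries in column $i$, it follows that
$$\begin{aligned}\mathrm{KL}(\mathbb P_z\|\mathbb P_{z+\eta w^s})&\le\sum_j\mathbb E(V_{ij}-1)^2\\&\le2\sum_j\mathbb E\Big(\sum_Q\delta_Q\bar\xi_{ijQ}\Big)^2+C\eta^4b_*^4\,\mathbb En_i.\end{aligned}\tag{11}$$

The first line of (11) is always at most $C\eta^2n$. Since $\Pr(\|z\|_\infty>L-1)\le2K2^{dL}e^{-(L-1)^2/2}=o(1/n)$, such $z$ contribute $o(\eta^2)$ to (10).

For all other $z$ no clipping occurs, so $\delta_Q=\eta\beta2^{r\,l(Q)}h_Q(x)$. By (6), the average of (11) over $x$ and $i$ is at most
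$$\frac{2\eta^2\beta^2}K\sum_{i,j,Q}\mathbb E\bar\xi_{ijQ}^{\,2}+C\eta^4b_*^4\frac nK.\tag{12}$$
The last term is $o(\eta^2)$ by (5) and (9). Pinsker's inequality, the independence of the coins, and Proposition 1 give, in that order,
$$\sum_{i,j,Q}\mathbb E\bar\xi_{ijQ}^{\,2}\le4\sum_{i,j,Q}I(\varepsilon_{ijQ};Y)\le4I(\varepsilon;Y)\le Cn .$$
Since $\beta^2/K=L/n$, the expression (12) is $O(\eta^2L)$. ∎

### D. From divergence to error

The function $\sum_Q|\psi_Q(x)|$ is at most $L$ and has mean $\gamma L$. It is thus at least $\gamma L/2$ on a set of measure at least $\gamma/2$. By Proposition 2 and Markov's inequality, there is a set $S\subset D$ of measure at least $\gamma/4$ on which
$$\mathrm{KL}(\mu\|\mu_s)\le C\eta^2L,\qquad\Phi_{\eta w^s}(s)\ge2\Delta,\qquad\Delta=\eta\gamma\rho L/8.\tag{13}$$
The second inequality uses $p_Q\ge\frac12$ and $h_Q\psi_Q=|\psi_Q|$.

*The case $q<\infty$.* Take $\eta=c/\sqrt L$, so that the divergence in (13) is at most $\frac12$. For $s\in S$, let $\mathcal E_s$ be the set of pairs $(z,Y)$ with $|\hat F(s)-\Phi_z(s)|<\Delta$.

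By (13), the pairs $(z,Y)$ and $(z-\eta w^s,Y)$ cannot both lie in $\mathcal E_s$. So $\mu(\mathcal E_s)+\mu_s(\mathcal E_s)\le1$, and Pinsker's inequality gives $\mu(\mathcal E_s)\le\frac34$. For large $n$ we have $\Delta\ge2\rho$. By Lemma 3, $|\hat F(s)-F(s)|\ge\Delta/2$ with probability at least $\frac15$. Integrating over $S$,
$$\mathbb E\|\hat F-F\|_{L_q}\ge\mathbb E\|\hat F-F\|_{L_1}\ge c\,aL/\sqrt n .$$

*The case $q=\infty$.* Take $\eta$ to be a small constant. Choose points $s_1,\dots,s_{K'}\in S$ in distinct columns, with $K'\ge\gamma K/4$, and let $\mathcal E=\bigcap_k\mathcal E_{s_k}$.

For $k\ne k'$, the functions $\Phi_{z-\eta w^{s_k}}$ and $\Phi_{z-\eta w^{s_{k'}}}$ differ by at least $2\Delta$ at $s_k$. Hence the events $\{(z-\eta w^{s_k},Y)\in\mathcal E\}$ are disjoint, and $\mu_{s_k}(\mathcal E)\le1/K'$ for some $k$. By data processing,
$$\mu(\mathcal E)\ln K'-\ln2\le\mathrm{KL}(\mu\|\mu_{s_k})\le C\eta^2L .$$
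By (5), this forces $\mu(\mathcal E)\le\frac12$ when $\eta$ is small. Lemma 3 and a union bound show that $\|\hat F-F\|_\infty\ge\Delta/2$ with probability at least $\frac15$. Therefore
$$\mathbb E\|\hat F-F\|_\infty\ge c\,aL^{3/2}/\sqrt n .$$

Substituting $L\asymp\ln n$, with $a=1$ for odd $d$ and $a\asymp L^{-1/2}$ for even $d$, proves Theorem 1. ∎

## VII. Proof of Theorem 2

*Even $d$.* For $u\in C^r(D)$ and $x,x'\in D$, Taylor's formula reads
$$u(x)=\sum_{|\alpha|<r}\frac{(x-x')^\alpha}{\alpha!}\partial^\alpha u(x')+\sum_{|\alpha|=r}\frac{r(x-x')^\alpha}{\alpha!}\int_0^1\lambda^{r-1}\partial^\alpha u\big(x+\lambda(x'-x)\big)\,d\lambda .$$
Integrate over $x'\in D$, and substitute $y=x+\lambda(x'-x)$ in the remainder. This gives
$$u(x)=\sum_{|\alpha|\le r}\int_DG_\alpha(x,y)\,\partial^\alpha u(y)\,dy.\tag{14}$$
The indicator in the definition of $G_\alpha$ forces $\lambda\ge\|x-y\|_\infty$. So for all $|\alpha|\le r$,
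$$|G_\alpha(x,y)|\le C\|x-y\|_\infty^{r-d}=C\|x-y\|_\infty^{-d/2}.$$

Apply (14) to $u=P_Nf_t$, whose $C^r$ norm is bounded by Lemma 1(c). The region $\|x-y\|_\infty<1/N$ contributes $O(N^{-d/2})$. With Lemma 1(b), we get $\mathbb E\tilde F(x)=F(x)+O(n^{-1/2})$.

Each of the $n$ terms averaged in (3) is bounded by $CN^{d/2}\le C\sqrt n$. Its second moment is at most
$$C\int_{1/N\le\|x-y\|_\infty\le1}\|x-y\|_\infty^{-d}\,dy\le C\ln n .$$
By Bernstein's inequality, for each $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,
$$|\tilde F(x)-F(x)|\le Cn^{-1/2}\big(\sqrt{\lambda\ln n}+\lambda\big).\tag{15}$$

*Odd $d$.* The expectation of (4) telescopes to $P_NF(x)=F(x)+O(n^{-1/2})$. By Lemma 1(b), each term at level $l$ is bounded by $C2^{-rl}/n_l$. The squares of these bounds sum to $C\sum_l2^{-dl}/n_l\le C\Lambda^2/n$. By Hoeffding's inequality, for each $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,
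$$|\tilde F(x)-F(x)|\le Cn^{-1/2}\sqrt\lambda\,\ln n.\tag{16}$$

In both cases, $\hat F-F=P_N(\tilde F-F)+O(n^{-1/2})$ uniformly. By Lemma 1(a), the first term at any point is a combination of $O(1)$ grid errors with bounded coefficients. For $q<\infty$, integrate the tail (15) or (16) to bound its $q$th moment, and then integrate over $D$. For $q=\infty$, take a union bound over the $O(n)$ grid points, which replaces $\lambda$ by $\lambda+C\ln n$. These give the four stated rates. ∎

## VIII. Discussions

We determined the minimal error of randomized parametric integration at the critical smoothness. The dependence on the parity of $d$ has a simple source. A Hölder function can oscillate with full amplitude at all $L$ scales. A function with bounded $r$th derivatives must divide its energy among them, which costs a factor $\sqrt L$.

We have counted only evaluations of the integrand. A direct computation of (3) on the grid takes $O(n^2)$ arithmetic operations, and we have not shown that the optimal error for even $d$ is attainable in linear time. Theorem 1 extends by inclusion to Sobolev classes of integer order $d/2$, but we have not treated upper bounds for them. It would also be interesting to find the exact order when only $\min_sF(s)$ is wanted, since an adaptive algorithm can then discard most of the domain.

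## Appendix A. Known Inequalities

**Lemma 4.**

(a) (Hoeffding [12].) If $Z_i$ are independent and centered with $|Z_i|\le c_i$, then $\Pr(\max_k|\sum_{i\le k}Z_i|\ge t)\le2\exp(-t^2/(2\sum_ic_i^2))$.

(b) (Bernstein; see [12].) Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_i|\le b$ and $\mathbb EZ_i^2\le v$. With probability at least $1-2e^{-\lambda}$, their average is within $C(\sqrt{v\lambda/n}+b\lambda/n)$ of its mean.

(c) (Prékopa; see [13].) Marginals of log-concave functions are log-concave.

(d) (Brascamp–Lieb [13].) Suppose that a probability density on a Euclidean space is $e^{-\|g\|_2^2/2}$ times a log-concave function. Then $\operatorname{Var}\langle v,g\rangle\le1$ for every unit vector $v$.

(e) (Rudelson–Vershynin [14].) Suppose that $g$ has independent coordinates with densities bounded by $A$. Then its orthogonal projection onto any $n$-dimensional subspace has density at most $(CA)^n$ almost everywhere, with $C$ absolute.

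If the densities in (e) are log-concave, the bound holds for the integral of the joint density over *every* affine subspace of codimension $n$. Indeed, by (c) these integrals form a log-concave function $\pi$ of the position of the subspace. The function $\pi$ is continuous in the interior of its support, so the bound holds there. For a boundary point $y$ and an interior point $y_0$, let $t\to0$ in $\pi((1-t)y+ty_0)\ge\pi(y)^{1-t}\pi(y_0)^t$.

We also use the standard fact that an integer-valued random variable has bounded entropy if its mean distance from some constant is bounded.

## Appendix B. Proof of Proposition 1

Fix $z$. Add $n$ dummy coin–coefficient pairs of bias zero, and collect all coefficients in one vector $g$. Let $A_k$ be the $k$th label. Given the earlier answers and $A_k$, the $k$th value is a known linear function of $g$, by (8).

Apply the Gram–Schmidt process to these linear functions as they arrive, obtaining orthonormal vectors $v_1,\dots,v_n$. If the $k$th function lies in the span of the earlier ones, let $v_k$ be the coordinate vector of the $k$th dummy. Put $y_k=\langle v_k,g\rangle$. The sequence $Y'=(A_1,y_1,\dots,A_n,y_n)$ determines $Y$. It therefore suffices to bound $I(\varepsilon;Y')$, with the dummy coins included in $\varepsilon$.

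For an initial segment $\omega$ of $Y'$, let $\mathcal C(\omega)$ be the set of vectors $g$ that produce it. Each label imposes linear inequalities on $g$, and each $y_k$ imposes a linear equation. So $\mathcal C(\omega)$ is a convex subset of the affine subspace defined by those equations. Each new $v_k$ is a unit vector parallel to the previous subspace. Fubini's theorem and induction now give two facts, for any density $p$ of $g$.

1. The density of $\omega$, with respect to counting measure for the labels and Lebesgue measure for the $y_k$, is $\int_{\mathcal C(\omega)}p$. The integral uses Lebesgue measure on the affine subspace.
2. Given $\omega$, the vector $g$ has density proportional to $p$ on $\mathcal C(\omega)$.

First apply fact 1 to the law of $g$ given $\varepsilon$. This law is a product of log-concave densities bounded by $2$. By Lemma 4(e) and the remark after it, the conditional density of $Y'$ satisfies
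$$p(Y'\mid\varepsilon)\le C^n.\tag{17}$$
This bound is pointwise, so the adaptive choice of the $v_k$ does not affect it.

Next apply fact 2 without conditioning on $\varepsilon$. By (7), the density of $g$ given any $\omega$ is a standard Gaussian density on the affine subspace times a log-concave function. Lemma 4(d) gives
$$\operatorname{Var}(y_k\mid A_1,y_1,\dots,y_{k-1},A_k)\le1.\tag{18}$$

It remains to control the labels.

**Lemma 5.** $H(A_k\mid A_1,y_1,\dots,A_{k-1},y_{k-1})\le C$.

Define a reference density $\tilde p$ for $Y'$ sequentially. Give each label its true conditional law. Give each $y_k$ the normal law with its true conditional mean and variance one. By (17), (18) and Lemma 5,
$$I(\varepsilon;Y')\le\mathbb E\ln\frac{p(Y'\mid\varepsilon)}{\tilde p(Y')}\le n\ln C+Cn+\frac n2\big(1+\ln2\pi\big).$$
This proves Proposition 1. ∎

### A. Proof of Lemma 5

Let $d$ be even, and condition throughout on the history before the $k$th query. This fixes the box and the point $x$. Write $Q_l=Q_l(x)$ and $X_l=X_{Q_l}$. Given $\tau$, the label has $O(1)$ possible values, so it suffices to bound $H(\tau)$. We introduce two variables $B$ and $R$ of bounded entropy that nearly determine $\tau$.

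Let $\ell$ be the largest level at which $Q_\ell$ contains an earlier query point of this box, with $\ell=0$ if there is none. The history shows whether $Q_\ell$ is alive. If it is not, $\tau$ is already known. So assume that it is alive. Then $\tau>\ell$ and $\theta_J\le X_\ell\le2$. None of the constraints in the history involves $g_{Q_l}$ for $l>\ell$. These coefficients therefore remain independent, with their original laws.

*Step 1: the starting margin.* Define the integer $B\le J$ by $\theta_B\le X_\ell<\theta_{B-1}$. The conditional law of $g$ is log-concave, and $X_\ell$ is a concave function of $g$. By Lemma 4(c), $T(t)=\Pr(X_\ell\ge t)$ is log-concave, and $T(0)=1$.

Let $t_0>0$ be a median of $X_\ell$, so that $T(t_0)\ge\frac12\ge T(2t_0)$. Log-concavity gives
$$T(\delta t_0)\ge2^{-\delta}\quad(0<\delta\le1),\qquad T(2\lambda t_0)\le2^{-\lambda}\quad(\lambda\ge1).$$
Hence $\mathbb E|\ln(X_\ell/t_0)|\le C$, and so $H(B)\le C$.

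*Step 2: oscillation after level $\ell$.* For $1\le j\le J$, a *$j$-block* is a set of levels of the form
$$[\nu L2^{-j},(\nu+1)L2^{-j}]\cap[\ell,L-1],\qquad\nu\in\{0,\dots,2^j-1\}.$$
Call $j$ *rough* if $X_l$ oscillates by more than $\theta_j/10$ on some $j$-block. Let $R$ be the largest rough $j$, with $R=0$ if there is none.

The function $(\partial^\alpha\psi)_{Q_i}$ is $C2^i$-Lipschitz, and $\|x-x_{Q_l}\|_\infty\le2^{-l}$. So each coordinate of $W_{Q_l}$ satisfies
$$W^\alpha_{Q_l}=a\sum_{i<l}g_{Q_i}(\partial^\alpha\psi)_{Q_i}(x)+O(a).\tag{19}$$
Since $Lb_*\le1$, it follows that for $\ell\le l<l'$,
$$W^\alpha_{Q_{l'}}-W^\alpha_{Q_l}=a\sum_{l<i<l'}(g_{Q_i}-\mathbb Eg_{Q_i})(\partial^\alpha\psi)_{Q_i}(x)+O(a).$$
For large $n$ the $O(a)$ term is at most $\theta_j/40$, because $\theta_j\ge L^{-1/4}$. Apply Lemma 4(a) on each block, with $l$ its left end. We obtain
$$\Pr(j\text{ is rough})\le C2^j\exp\Big(-\frac{c\,\theta_j^2}{a^2L2^{-j}}\Big)\le C2^j\exp(-c2^{j/2}).$$
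Thus $\mathbb ER\le C$ and $H(R)\le C$.

*Step 3: the candidates for $\tau$.* For $1\le j\le J$, let $\tau_j$ be the least multiple of $L2^{-j}$ that exceeds $\ell$. Suppose that $\tau<L$ has rank $j>R$. We claim that $\tau$ is one of $\tau_B,\tau_{B-1},\tau_{B-2}$.

Let $l=\max(\ell,\tau-L2^{-j})$. The levels $l$ and $\tau$ lie in one $j$-block, so $X_l<1.1\,\theta_j<\theta_{j-1}$. If $l>\ell$, then $l$ has rank at most $j-1$, and $Q_l$ fails before level $\tau$. This is impossible, so $l=\ell$. Therefore $\tau=\tau_j$ and $X_\ell<\theta_{j-1}$, which gives $j\le B$.

The claim follows if $j\ge B-1$. Otherwise $B-2\ge j>R$, so $B-2$ is not rough, and $\tau_{B-2}\le\tau$. The levels $\ell$ and $\tau_{B-2}$ lie in one $(B-2)$-block, so
$$X_{\tau_{B-2}}<\theta_{B-1}+\theta_{B-2}/10<\theta_{B-2}.$$
The level $\tau_{B-2}$ has rank at most $B-2$, so its cube fails. Hence $\tau=\tau_{B-2}$, proving the claim.

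In every remaining case, $\tau$ is a multiple of $L2^{-R}$ in $[1,L]$. Given $(B,R)$, there are thus at most $2^R+3$ candidates, and
$$H(\tau)\le H(B)+H(R)+\mathbb E\ln(2^R+3)\le C.\qquad∎$$

## Appendix C. Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Divide the cube into cells of side $1/N$. On each cell, interpolate $u$ at equispaced nodes by a polynomial $\pi$ of degree $\lceil r\rceil$ in each variable. Blend these polynomials with a smooth partition of unity, subordinate to the doubled cells, whose derivatives of order $j$ are $O(N^j)$. This defines $P_N$ and gives (a).

Interpolation reproduces the Taylor polynomial of $u$ of degree $\lceil r\rceil-1$. After subtracting that polynomial, scaling shows that
$$|\partial^\alpha(u-\pi)|\le CN^{|\alpha|-r}\|u\|_{C^r},\qquad|\alpha|\le r,$$
on the part of the doubled cell inside the cube. The Leibniz rule gives (b) and (c). ∎

### B. Proof of Lemma 2

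At each point, at most one bump per level is nonzero. So derivatives of order $j<r$ are bounded by $Ca\sum_l2^{-(r-j)l}\le Ca$. For odd $d$, a derivative of order $\lfloor r\rfloor$ changes between points at distance $\delta$ by at most
$$C\sum_l2^{-l/2}\min(1,2^l\delta)\le C\sqrt\delta .$$
In this case $p_Q=1$, and we are done.

Let $d$ be even and $|\alpha|=r$. Let $Q$ be the smallest alive cube containing $x$. By (19), $\partial^\alpha u(x)=W_Q^\alpha+O(a)$. Since $Q$ is alive, $|W_Q^\alpha|\le2$.

Finally, a cube that is not alive has $\|W_P\|_\infty>1$ for some $P$ containing it. With zero biases, (19) and Lemma 4(a) bound the probability of this by $C\exp(-c/c_0^2)$, where $c,C$ do not depend on $c_0$. This is at most $\frac12$ for small $c_0$. ∎

### C. Proof of Lemma 3

Except with probability $2Le^{-L^2/2}$, we have $|z_{i,Q}|\le L$ for all $L$ cubes containing $x$. Fix such a $z$.

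Whether $Q$ is alive depends only on the coefficients of its strict ancestors. This event is therefore independent of $g_Q$. By coupling the coins of the ancestors with fair coins, its probability is within $Lb_*$ of $p_Q$. Since $\mathbb Eg_Q=\kappa b_{i,Q}$, inequality (9) gives
$$\big|\mathbb E[F(s)\mid z]-\Phi_z(s)\big|\le\rho L^3b_*\le\rho/2 .$$

Given $z$, the value $F(s)$ is an average of $M$ independent terms bounded by $CaK^{-1/2}$. By Lemma 4(a) and (5), it deviates from its mean by more than $\rho/2$ with probability at most $2e^{-cKML/n}\le2e^{-c\sqrt m}$. Both exceptional probabilities are $o(1/K)$. ∎
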